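\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{The cost of a conductance bound in data-dependent DKW inequalities for regenerative Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data-dependent DKW inequality for a regenerative Markov chain needs some \emph{a priori} information, and pays for it with an extra term in the width of its confidence band. We study this term when the information is a lower bound $\Phi$ on the conductance. Suppose we observe a fixed number of iid tours, with finite mean length, total length $n$ and maximum length $M$. We construct a $1-\delta$ band whose extra term is an explicit function of the tour lengths, at most $100\log(30/\delta)\sqrt M/(\Phi n)$. At fixed accuracy and confidence, bounded tours therefore certify the stationary CDF in $O(1/\Phi)$ steps, even though the relaxation time is only guaranteed to be $O(1/\Phi^2)$.

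Our main result is a lower bound that matches this term up to an absolute constant and a summand free of $\Phi$. It holds for every tour length distribution with finite variance, given enough tours, $\delta\le1/20$ and $\Phi\le1/16$. It applies to any band that sees the path and the regeneration times, but not the kernel, and is valid for all reversible regenerative chains of conductance at least $\Phi$. The hard instance is iid data. If the regeneration times are withheld, order $1/\Phi^2$ steps are necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how much a conservative convergence guarantee must cost in the width of a Markov chain Monte Carlo confidence band. Let $(X_t)_{t\ge0}$ be a Markov chain with kernel $P$ on a countably generated state space. Assume it has a unique stationary distribution $\pi$. For a real measurable function $\theta$, write
\[
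F(x)=\pi(\theta\le x),\qquad \hat F(x)=\frac1n\sum_{t=0}^{n-1}\1\{\theta(X_t)\le x\}.
\]
We call the chain \emph{regenerative} if it comes with observable times $0=T_0<T_1<\cdots$ such that the tours $(X_t)_{T_{k-1}\le t<T_k}$ are iid and $T=T_1$ has finite mean. We observe a fixed number $K$ of tours, so $n=T_K$.

Jerison \cite{J26} proved a version of the Dvoretzky--Kiefer--Wolfowitz inequality \cite{DKW56} for such chains, in which the leading term is computed from the tour lengths. To account for tours too rare to have been seen, he assumes that $\Prob(T>t)\le Be^{-\gamma t}$. This adds a term of order $\log(BK)/(\gamma n)$ at fixed confidence. We call a term of this kind the \emph{a priori term}. It makes the band vacuous until $n$ exceeds $1/\gamma$, however well the chain behaves. Jerison argues that it is unavoidable under his hypotheses. He asks what happens under other forms of convergence bound, and which verifiable conditions give narrower bands \cite[Sections 1.4--1.5]{J26}.

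We answer these questions for the \emph{conductance}
\[
\Phi(P)=\inf_{0<\pi(A)<1}\frac{\int_A\pi(dx)P(x,A^c)}{\pi(A)\pi(A^c)}.
\]
If all we know is that $\Phi(P)\ge\Phi$, there are two natural guesses for the best a priori term.
\begin{itemize}
\item It might be $1/(\Phi^2n)$. Cheeger's inequality \cite{LS88,SJ89} guarantees a spectral gap of order $\Phi^2$, and this order cannot be improved.
\item It might be $1/(\Phi n)$. A set of small stationary mass $h$ is entered at rate at least about $\Phi h$, so it should be seen once $n\Phi h$ is large.
\end{itemize}
The answer lies between the two, and the tour lengths decide where.

Fix $0<\delta<1$ and put $L=\log(30/\delta)$. Let $W_k=T_k-T_{k-1}$, and set
\[
M=\max_{k\le K}W_k,\qquad V=\sum_{k=1}^KW_k^2,\qquad m_j=\#\{k\le K:W_k>j\},\qquad n_j=\sum_{i<j}m_i.
\]
The population versions of $m_j/K$ and $n_j/K$ are $u_j=\Prob(T>j)$ and $a_j=\sum_{i<j}u_i=\E(T\wedge j)$. Our bounds are governed by
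\begin{equation}\label{eq:rho}
\hat\rho=\min_{j\ge1}\frac{(m_j+L)\sqrt j}{n_j}
\qquad\text{and}\qquad
\rho=\min_{j\ge1}\frac{(u_j+L/K)\sqrt j}{a_j}.
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose that $(X_t)$ is regenerative and $\Phi(P)\ge\Phi>0$. For every $K\ge1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
\sup_x|\hat F(x)-F(x)|\le\frac{\sqrt{2LV}}{n}+\frac{100LM}{n}+\frac{100\hat\rho}{\Phi}.
\end{equation}
Suppose instead that $\lambda\Var_\pi(f)\le\pi(f(f-Pf))$ for some $\lambda>0$ and all bounded $f$. Then \eqref{eq:upper} holds with its last term replaced by $14L/(\lambda n)$.
\end{theorem}

No tail bound, reversibility or aperiodicity is assumed. Our main result says that no method can do better in its dependence on $\Phi$, whatever the tour length distribution may be.

A \emph{band} is a pair of functions $\underline F\le\overline F$ computed from $X_0,\ldots,X_{n-1}$, the times $T_1,\ldots,T_K$, and independent randomness. It is not given the kernel. Its \emph{width} is $\sup_x(\overline F(x)-\underline F(x))$. It is \emph{honest} for a class of chains if, under each chain in the class, $\underline F\le F\le\overline F$ holds everywhere with probability at least $1-\delta$.

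\begin{theorem}\label{thm:lower}
Let $\delta\le1/20$, $0<\Phi\le1/16$ and $K\ge L$. Fix a band that is honest for all reversible regenerative chains on $[0,2)$ with conductance at least $\Phi$, where $\theta(x)=x$.

Take any distribution on the positive integers with finite mean. Run the band on iid uniform samples from $[0,1)$, with tour lengths drawn from this distribution independently of the samples. Then, with probability at least $2/3$, its width is at least
\begin{equation}\label{eq:lower}
\frac1{15000}\min\left\{1,\ \frac\rho\Phi,\ \frac{L}{\Phi^2K\E(T)}\right\}.
\end{equation}
If also $K\ge100\,\E(T^2)/(\E T)^2$, then with probability at least $1/2$ its width is at least
\begin{equation}\label{eq:lower-emp}
c\min\left\{1,\ \frac{\hat\rho}\Phi,\ \frac{L}{\Phi^2n}\right\},
\end{equation}
where $c>0$ is an absolute constant.
\end{theorem}

\subsection{Size of the bounds}

Taking $j=M$ in \eqref{eq:rho} gives $\hat\rho\le L\sqrt M/n$. So $\hat\rho/\Phi$ is at most $L/(\Phi^2n)$ if $M\le\Phi^{-2}$, and at most $LM/n$ otherwise. In both cases,
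\[
\frac{\hat\rho}{\Phi}\le\frac{LM}{n}+\min\left\{\frac{\hat\rho}{\Phi},\frac{L}{\Phi^2n}\right\}.
\]
This is the sense in which \eqref{eq:upper} and \eqref{eq:lower-emp} match. When the a priori term dominates \eqref{eq:upper}, the whole band has optimal order on the data of Theorem \ref{thm:lower}.

If every tour has length $M\le\Phi^{-2}$, then $\hat\rho=L\sqrt M/n$ and the optimal a priori term is
\[
\frac{L\sqrt M}{\Phi n}.
\]
The time scale $\sqrt M/\Phi$ is the geometric mean of the observed tour length $M$ and the guaranteed relaxation time $\Phi^{-2}$. If the tours are geometric with fixed mean $\mu\ge2$ and $K$ is large, then $\rho$ has order $L\sqrt{\mu\log K}/(K\mu)$. In that case even the factor $\sqrt{\log K}$ is necessary, as long as $\mu\log K\le\Phi^{-2}$.

A tail bound obtained from $\Phi$ cannot give the same gain. The chain $G$ of Section \ref{sec:lower} has conductance at least $\Phi$. When its corridor has length $\lfloor1/(8\Phi)\rfloor$, its return time to $0$ has a tail that decays at rate $O(\Phi^2)$. Any $\gamma$ that covers this chain is $O(\Phi^2)$, and the band of \cite{J26} then needs $n$ of order at least $\Phi^{-2}$.

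\subsection{Conductance and small sets}

Conductance bounds are a standard product of isoperimetric arguments for samplers such as the ball walk and random walk Metropolis \cite{LS93,ALPW24}. Regenerations usually come from splitting a small set \cite{N84,MTY95}. The two ingredients may belong to different kernels. If $P_1$ and $P_2$ both preserve $\pi$, then $(P_1+P_2)/2$ has conductance at least $\Phi(P_1)/2$, and it inherits every small set of $P_2$. Theorem \ref{thm:upper} needs no quantitative guarantee on how often the mixture regenerates. As in \cite{J26}, regeneration times produced by any other procedure are also allowed.

\subsection{Empirical concentration and Cheeger inequalities}

Empirical Bernstein inequalities for iid data \cite{MP09} have been extended to dependent data in \cite{W17,MMKP25}, where a drift condition or a bound on mixing coefficients is supplied in advance. The closest work after \cite{J26} is by Banerjee and Alquier \cite{BA26}. For a bounded function of a regenerative process, they prove a bound whose leading term involves the sum of the squared tour lengths, and they give a minimax lower bound for the scale of that term. Their bound keeps one unobservable quantity, $\E(T;T>u)$, which they control by assuming exponential or polynomial tails. Alquier and Doukhan \cite{AD26} estimate dependence coefficients instead, with coverage beyond an unknown sample size. Our contribution is the a priori term. The first two terms of \eqref{eq:upper} have a familiar form and come from standard tools.

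Kwok, Lau, Lee, Oveis Gharan and Trevisan \cite{KLLOT13} showed that the square in Cheeger's inequality can be avoided when a higher eigenvalue is large. Their proof rests on the principle that Cauchy--Schwarz loses little for a function that is close to a step function. We borrow this principle in Lemma \ref{lem:cheeger}, where we apply it to the probability of not regenerating in the next $j$ steps. The unknown higher eigenvalue is then replaced by something we can count.

Lower bounds based on an unvisited state appear in \cite{HKLPS19}, and the bimodal example of \cite{J26} is of this type. Concealing structure by random labels until a collision occurs is standard in property testing \cite{GR02}. The additional ingredient in Theorem \ref{thm:lower} is Lemma \ref{lem:embed}, which makes a slowly mixing chain reproduce a prescribed tour length distribution.

\subsection{Sharpness}\label{sec:sharp}

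Here is an informal explanation of the square root. Place a trap of mass $h$ at the end of a corridor of length about $1/\Phi$, along which the chain performs simple random walk. The conductance bound forces about $n\Phi h$ entries into the corridor. Only a fraction $\Phi$ of them reach the trap, which accounts for the square in Cheeger's inequality. However, a fraction $j^{-1/2}$ of them last for $j$ steps, and each of those delays a regeneration. If no tour is longer than $M$, there cannot have been many more than $\sqrt M$ entries. Hence $h$ is at most about $\sqrt M/(\Phi n)$.

The proof of Theorem \ref{thm:lower} conceals the corridor by relabeling states, and it uses regeneration rules that depend on the elapsed time. Part (a) below gives examples in which the same bound holds with neither device. Part (b) shows that the improvement over $\Phi^{-2}$ is due to the regeneration times.

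\begin{theorem}\label{thm:examples}
Let $\delta\le1/20$, $0<\Phi\le1/16$ and $\theta(x)=x$.

\emph{(a)} Let $2\le\ell\le1/(8\Phi)$ be an integer and let $K\ge\ell L$. Consider the class of irreducible birth--death chains on sets of the form $\{0,\ldots,r\}$ that have conductance at least $\Phi$, start at $0$, and regenerate at each visit to $0$. This class contains a chain with $\ell$ states and $\rho\le2\ell L/K$ on which every band that is honest for the class has width at least
\[
\frac1{60}\min\left\{1,\frac{\ell L}{\Phi K}\right\}
\]
with probability at least $2/3$.

\emph{(b)} Fix $n$. Suppose that a band uses only $X_0,\ldots,X_{n-1}$ and independent randomness, and is honest for all stationary reversible chains on $[0,2)$ with conductance at least $\Phi$. On iid uniform samples from $[0,1)$, its width is at least
\[
\frac1{3000}\min\left\{1,\frac{L}{\Phi^2n}\right\}
\]
with probability at least $2/3$.
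\end{theorem}

For comparison with (b), take the same iid samples and mark every time as a regeneration. The right side of \eqref{eq:upper} is then at most $\sqrt{2L/n}+200L/(\Phi n)$.

\subsection{Discussion}

We have not optimized the constants, and we do not claim that the first two terms of \eqref{eq:upper} are optimal. Theorem \ref{thm:lower} gives one hard chain for each tour length distribution. Other chains with the same tour lengths may admit narrower bands. The gain over $\Phi^{-2}$ in Theorem \ref{thm:upper} requires $M\ll\Phi^{-2}$, so it is of no use for a chain that rarely regenerates.

Our lower bounds concern a single run and an unknown kernel. A user who can restart the simulation from a visited state could clone the tours that last a long time, and so push the chain along the corridor. Can this reduce the time scale $\sqrt M/\Phi$? It would also be useful to know what replaces $\rho/\Phi$ when the a priori information is a full conductance profile.

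\section{Proofs of the theorems}\label{sec:proofs}

All lemmas stated in this section are proved in Section \ref{sec:lemmas}.

\subsection{Proof of Theorem \ref{thm:upper}}

Put $D(j)=2j+4\sqrt j/\Phi$ under the conductance hypothesis, and $D(j)=2j+1/\lambda$ under the alternative one. Let $\nu$ be the law of $X_0$, and let $\mu_t=\Prob(X_t\in\cdot\,,\,T>t)$. We first relate arbitrary regeneration times to a one-step minorization.

\begin{lemma}\label{lem:split}
There are a measurable function $s$ with values in $[0,1]$ and numbers $d_0=1$, $d_1,d_2,\ldots\ge0$ such that $R(x,\cdot)=P(x,\cdot)-s(x)\nu$ is a nonnegative kernel and
\begin{equation}\label{eq:conv}
\mu_t=\sum_{i=0}^td_i\,\nu R^{t-i}\qquad\text{for all }t\ge0.
\end{equation}
Set $r_j=\nu R^j1$ and $b_j=\sum_{i<j}r_i$. Then $b_\infty<\infty$ and $\pi=b_\infty^{-1}\sum_{i\ge0}\nu R^i$.
\end{lemma}

Let $g_j=\pi R^j1=1-b_j/b_\infty$. This is the stationary probability that the split chain goes $j$ steps without regenerating. The key inequality bounds it by quantities that involve only the first $j$ steps of a tour.

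\begin{lemma}\label{lem:cheeger}
For every $j\ge1$, we have $b_jg_j\le r_jD(j)$.
\end{lemma}

We transfer this to the original tours. Let $\pi_J=a_J^{-1}\sum_{t<J}\mu_t$ be the normalized occupation measure of a tour cut off after $J$ steps.

\begin{lemma}\label{lem:bias}
For all $1\le j\le J$,
\[
\sup_A|\pi_J(A)-\pi(A)|\le\frac{2u_j}{a_j}D(j).
\]
\end{lemma}

Since $n\le KM$, the theorem is trivial if $K\le3L$. So assume $K>3L$, and let $J\ge1$ be the least integer with $Ku_J\le3L$. Note that $J$ is not random.

\begin{lemma}\label{lem:counts}
With probability at least $1-3e^{-L}$, we have $m_J\le6L$ and
\[
Ku_j/4\le m_j\le2Ku_j\qquad\text{for all }0\le j<J.
\]
\end{lemma}

Let $F_J(x)=\pi_J(\theta\le x)$. Let $\hat F_J$ be the empirical CDF of $\theta$ over the $n_J$ times that remain when each tour is cut off after $J$ steps.

\begin{lemma}\label{lem:dkw}
With probability at least $1-(8e+1)e^{-L}$,
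\[
n_J\sup_x|\hat F_J(x)-F_J(x)|\le\sqrt{2LV}+\tfrac73LJ.
\]
\end{lemma}

As $8e+4<30$, the events in the last two lemmas hold together with probability at least $1-\delta$. We work on their intersection. There $m_{J-1}>0$, so $J\le M$. The cutoff removes $n-n_J\le m_JM\le6LM$ times, and therefore
\begin{equation}\label{eq:stoch}
\sup_x|\hat F(x)-F_J(x)|\le\frac{\sqrt{2LV}+9LM}{n}.
\end{equation}
We may assume that $100LM<n$, so that $n_J\ge0.94n$. For $j\le J$ we have $n_j\le2Ka_j$ and $Ku_j\le4(m_j+L)$. Hence
\begin{equation}\label{eq:ratios}
\frac{u_j}{a_j}\le\frac{8(m_j+L)}{n_j}\quad(1\le j\le J),\qquad
\frac{u_J}{a_J}\le\frac{6L}{n_J}\le\frac{7L}{n}.
\end{equation}

It remains to bound $\sup_x|F_J(x)-F(x)|$ using Lemma \ref{lem:bias} and \eqref{eq:ratios}. Under the conductance hypothesis there are three cases.
\begin{itemize}
\item If $J>\Phi^{-2}$, then $D(J)\le6M$. Taking $j=J$ gives the bound $84LM/n$.
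\item If $J\le\Phi^{-2}$ and $\hat\rho$ is attained at some $j\le J$, then $D(j)\le6\sqrt j/\Phi$. This $j$ gives the bound $96\hat\rho/\Phi$.
\item If $J\le\Phi^{-2}$ and $\hat\rho$ is attained at an index larger than $J$, then $\hat\rho\ge L\sqrt J/n$. Taking $j=J$ gives the bound $84\hat\rho/\Phi$.
\end{itemize}
Under the alternative hypothesis, $j=J$ gives the bound $28LM/n+14L/(\lambda n)$. Adding \eqref{eq:stoch} finishes the proof in every case. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We begin with the corridor. Fix an integer $2\le\ell\le1/(8\Phi)$ and a number $0<w\le1/2$. Let $G$ be the birth--death kernel on $\{0,\ldots,\ell\}$ with
\[
G(0,1)=w,\qquad G(i,i\pm1)=\tfrac14\quad(0<i<\ell),\qquad G(\ell,\ell-1)=2\Phi,
\]
and with the remaining probability on the diagonal. The state $\ell$ is the trap. Write $\varpi$ for the stationary distribution of $G$, and set $H=w/(2\Phi)$.

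We also need the chain whose excursions from $0$ are conditioned to miss the trap. With $\chi(i)=1-i/\ell$, this is the kernel on $\{0,\ldots,\ell-1\}$ given by
\[
G^\circ(0,j)=\frac{G(0,j)\chi(j)}{1-w/\ell},\qquad
G^\circ(i,j)=\frac{G(i,j)\chi(j)}{\chi(i)}\quad(i\ge1).
\]
Let $q_t$ be the probability that the $G^\circ$-chain started at $1$ has not hit $0$ after $t$ steps.

\begin{lemma}\label{lem:corridor}
\emph{(i)} We have $\Phi(G)\ge\Phi$, $\varpi(0)\ge1/(1+2H)$ and $\varpi(\ell)\ge H/(1+2H)$.

\emph{(ii)} We have $\Phi(G^\circ)\ge1/(4\ell)$. Consider a path from $0$ to $0$ that avoids $\ell$ and returns to $0$ exactly $k$ times, counting holds. Its probability under $G$ is $(1-w/\ell)^k$ times its probability under $G^\circ$.

\emph{(iii)} We have $G^\circ(0,1)\le w$, $q_t\le3/\sqrt{t+1}$ and $\sum_{t\ge0}q_t\le2\ell$.
\end{lemma}

Let $p_t=u_{t-1}-u_t$ be the prescribed tour length distribution. Given $\sigma_1,\sigma_2,\ldots\in[0,1]$, define a rule for a chain $(Y_t)$ started at $0$: at each time $t\ge1$ with $Y_t=0$, stop with probability $\sigma_t$. Call the stopping time $\tau$. The next lemma is where $\rho$ enters.

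\begin{lemma}\label{lem:embed}
Let $\beta=L/(20K)$, and suppose that $w\le\min\{1/(4\ell),\rho/240\}$. Then the $\sigma_t$ can be chosen so that, under $G^\circ$, we have $\Prob(\tau=t)=(1-\beta)p_t$ for all $t\ge1$.
\end{lemma}

Next we conceal the position in the corridor. Cut $[0,1)$ into $\ell N$ equal intervals. Assign $N$ of them to each of the labels $0,\ldots,\ell-1$, uniformly at random. Let $C_i$ be the union of the intervals labeled $i$, and let $C_\ell=[1,2)$. Run $(Y_t)$ with kernel $G$, and draw each $X_t$ independently and uniformly from $C_{Y_t}$.

\begin{lemma}\label{lem:hide}
For each assignment, $(X_t)$ is a reversible Markov chain with conductance at least $\Phi$ and $F(1)=1-\varpi(\ell)$. Given any path $Y_0,\ldots,Y_{n-1}$ that avoids $\ell$, the law of $(X_0,\ldots,X_{n-1})$, averaged over assignments, is within total variation distance $n^2/N$ of the law of iid uniform samples from $[0,1)$.
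\end{lemma}

We now choose the parameters. In the rest of this proof, $\E(T)$ denotes the mean of the prescribed distribution. Set
\[
\ell=\left\lfloor\frac1{8\Phi}\right\rfloor\ge\frac1{12\Phi},\qquad
w=\min\left\{2\Phi,\ \frac\rho{240},\ \frac{\ell L}{200K\E(T)}\right\},\qquad t_0=10K\E(T).
\]
Then Lemma \ref{lem:embed} applies and $H\le1$. By Lemma \ref{lem:corridor}(i), $\varpi(\ell)\ge w/(6\Phi)$, which is at least \eqref{eq:lower}.

Take $\sigma_t$ from Lemma \ref{lem:embed} for $t\le t_0$, and put $\sigma_t=1$ for $t>t_0$. Apply this rule to the $G$-chain, restarting it after each stop. The resulting tours of $(X_t)$ are iid with finite mean length. So for each assignment we have a chain for which the band is honest.

We will use repeatedly that $1-y\ge e^{-2y}$ for $0\le y\le1/2$. Fix lengths $t_1,\ldots,t_K$ with sum at most $t_0$. By Lemmas \ref{lem:corridor}(ii) and \ref{lem:embed}, the probability that the first $K$ tours have these lengths and avoid the trap is at least
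\begin{equation}\label{eq:dom}
(1-w/\ell)^{t_0}(1-\beta)^K\prod_{k=1}^Kp_{t_k}\ \ge\ e^{-L/5}\prod_{k=1}^Kp_{t_k}.
\end{equation}

Let $\mathcal M$ be the event that $\underline F(1)>1-\varpi(\ell)$. By honesty, $\mathcal M$ has probability at most $\delta$ under each assignment. Write $\Prob_0$ for the law of the iid data in the theorem. Averaging over assignments, and using \eqref{eq:dom} and Lemma \ref{lem:hide}, we obtain
\[
\delta\ge e^{-L/5}\left(\Prob_0(\mathcal M,\ n\le t_0)-t_0^2/N\right).
\]
Let $N\to\infty$. Since $\delta\le1/20$, we have $\delta e^{L/5}\le0.18$. Markov's inequality gives $\Prob_0(n>t_0)\le0.1$. Thus $\Prob_0(\mathcal M)\le0.28$.

The iid chain is itself reversible and regenerative, with conductance $1$ and $F(1)=1$. Hence $\Prob_0(\overline F(1)<1)\le0.05$. With probability at least $0.67$, then, $\overline F(1)-\underline F(1)\ge\varpi(\ell)$. This proves \eqref{eq:lower}. The bound \eqref{eq:lower-emp} follows from it by a union bound with the next lemma.

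\begin{lemma}\label{lem:compare}
If $K\ge100\,\E(T^2)/(\E T)^2$, then with probability at least $5/6$ we have $\hat\rho\le40\rho$ and $n\ge K\E(T)/2$.
\end{lemma}

This completes the proof of Theorem \ref{thm:lower}. \qed

\subsection{Proof of Theorem \ref{thm:examples}}

For (a), take $w=\ell L/(10K)$. The required chain is $G^\circ$. By Lemma \ref{lem:corridor}, both $G$ and $G^\circ$ belong to the class. At $j=\ell^2$, the tours of $G^\circ$ satisfy $u_j\le wq_{j-1}\le3w/\ell\le L/K$ and $a_j\ge1$. Hence $\rho\le2\ell L/K$.

By Lemma \ref{lem:corridor}(ii), the law of $K$ tours under $G$ is at least $(1-w/\ell)^K\ge e^{-L/5}$ times their law under $G^\circ$. So under $G^\circ$, the event $\underline F(\ell-1)>1-\varpi(\ell)$ has probability at most $\delta e^{L/5}\le0.18$. The event $\overline F(\ell-1)<1$ has probability at most $0.05$. Outside these events the width is at least $\varpi(\ell)\ge\min\{1,H\}/3$, where $H=\ell L/(20\Phi K)$.

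For (b), take $\ell=\lfloor1/(8\Phi)\rfloor$ and $w=\min\{2\Phi,\ell L/(40n)\}$. Start the chain of Lemma \ref{lem:hide} in stationarity. With probability at least $\frac13(1-w/\ell)^n\ge\frac13e^{-L/20}$, we have $Y_0=0$ and the first $n$ excursions from $0$ avoid the trap. Average over assignments and let $N\to\infty$ as before. On iid data, this shows that $\mathcal M$ has probability at most $3\delta e^{L/20}\le0.21$. So with probability at least $0.74$, the width is at least
\[
\varpi(\ell)\ge\frac{w}{6\Phi}\ge\min\left\{\frac13,\frac{L}{2880\,\Phi^2n}\right\}.
\]
This proves the theorem. \qed

\section{Proofs of lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:split}]
On the event $\{T=i\}$, the process from time $i$ onward is a copy of the whole chain. Subtracting the contributions of these events, for $i\le t$, from the Markov property at time $t$ gives
\[
\Prob(X_t\in A,\ X_{t+1}\in A',\ T>t)=\int_A\mu_t(dx)P(x,A').
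\]
Let $\xi_t=\Prob(X_t\in\cdot\,,\,T=t+1)$. Since the first two tours are independent,
\[
\Prob(X_t\in A,\ X_{t+1}\in A',\ T=t+1)=\xi_t(A)\nu(A').
\]
These identities have two consequences. First,
\begin{equation}\label{eq:recursion}
\mu_{t+1}=\mu_tP-\Prob(T=t+1)\,\nu.
\end{equation}
Second, for each $A'$, the density $s_t=d\xi_t/d\mu_t$ satisfies $s_t(x)\nu(A')\le P(x,A')$ for $\mu_t$-almost every $x$. Using a countable generating algebra, we may set $s_t=0$ on a $\mu_t$-null set so that this holds for all $x$ and $A'$.

Put $s=\sup_ts_t$. Then $R$ is nonnegative, and $d_{t+1}=\mu_t(s)-\Prob(T=t+1)\ge0$. Equation \eqref{eq:recursion} becomes $\mu_{t+1}=\mu_tR+d_{t+1}\nu$, which gives \eqref{eq:conv} by induction.

Summing \eqref{eq:recursion} over $t$ shows that $\sum_t\mu_t$ is stationary, so it equals $\E(T)\pi$. Summing \eqref{eq:conv} shows that it also equals $(\sum_id_i)\sum_i\nu R^i$. The last two claims follow.
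\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cheeger}]
Let $f=R^j1$, so that $0\le f\le1$ and $\pi(f)=g_j$. Put $\e=r_j/b_\infty=g_j-g_{j+1}$. Since $1-g_j=b_j/b_\infty$, we must prove that
\begin{equation}\label{eq:goal}
g_j(1-g_j)=\pi(f(1-f))+\Var_\pi(f)\le\e D(j).
\end{equation}
In this proof, $(Z_0,Z_1)$ is one step of the stationary chain, and $Z,Z'$ are independent with law $\pi$.

We first show that $f$ has small energy. We have $Rf\le Pf$ and $Rf=R^j(R1)\le f$. Therefore
\begin{equation}\label{eq:energy}
\tfrac12\E\big[(f(Z_0)-f(Z_1))^2\big]=\pi(f(f-Pf))\le\pi(f(f-Rf))\le\pi(f-Rf)=\e.
\end{equation}

Next we show that $f$ is close to an indicator. The measure $\pi-\pi R^j$ is nonnegative, because $R\le P$. Split $\pi$ into $\pi R^j$ and $\pi-\pi R^j$. Bound $f(1-f)$ by $1-f$ on the first part and by $f$ on the second. This gives
\begin{equation}\label{eq:step}
\pi(f(1-f))\le\pi R^j(1-f)+(\pi-\pi R^j)(f)=2(g_j-g_{2j})\le2j\e,
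\end{equation}
where the last step uses that $r_i$ is nonincreasing. Under the alternative hypothesis, \eqref{eq:energy} gives $\Var_\pi(f)\le\e/\lambda$, and \eqref{eq:goal} follows.

Now assume the conductance hypothesis. Let $\phi(y)=3y^2-2y^3$, which maps $[0,1]$ onto itself. For $y,z\in[0,1]$,
\[
|\phi(y)-\phi(z)|=|y-z|\,\Lambda(y,z),\qquad \Lambda(y,z)=3y(1-y)+3z(1-z)+(y-z)^2.
\]
We have $\Lambda\le3/2$, since $\phi'\le3/2$. We also have $\Lambda(y,z)\ge|y-z|$. Indeed, if $d=z-y\ge0$, then $d-d^2=dy+d(1-z)\le y(1-y)+z(1-z)$.

Set $\psi=\phi\circ f$. In stationarity, the flows out of and into any set are equal. Applying the conductance bound to the sets $\{\psi>y\}$ and integrating over $y$, we get
\[
\Phi\,\E|\psi(Z)-\psi(Z')|\le\E|\psi(Z_0)-\psi(Z_1)|.
\]
The left side is at least $\Phi\,\E[(f(Z)-f(Z'))^2]=2\Phi\Var_\pi(f)$. For the right side, \eqref{eq:energy} and \eqref{eq:step} give
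\[
\E\big[\Lambda(f(Z_0),f(Z_1))^2\big]\le\tfrac32\E\big[\Lambda(f(Z_0),f(Z_1))\big]\le\tfrac32(12j+2)\e\le21j\e.
\]
By Cauchy--Schwarz and \eqref{eq:energy}, the right side is at most $\sqrt{2\e}\sqrt{21j\e}\le8\e\sqrt j$. Thus $\Var_\pi(f)\le4\e\sqrt j/\Phi$. Together with \eqref{eq:step}, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
For $l\ge1$, the measure $\pi$ is a mixture in which $b_l^{-1}\sum_{i<l}\nu R^i$ has weight $1-g_l$. Hence
\[
\sup_A\Big|\sum_{i<l}\nu R^i(A)-b_l\pi(A)\Big|\le b_lg_l\le r_lD(j)+b_lg_j.
\]
The second inequality follows from Lemma \ref{lem:cheeger} when $l\le j$, and from $g_l\le g_j$ when $l>j$. By \eqref{eq:conv},
\[
a_J\pi_J=\sum_{i<J}d_i\sum_{l<J-i}\nu R^l,\qquad a_J=\sum_{i<J}d_ib_{J-i},\qquad u_J=\sum_{i\le J}d_ir_{J-i}.
\]
It follows that
\[
\sup_A|\pi_J(A)-\pi(A)|\le\frac{u_J}{a_J}D(j)+g_j.
\]
We have $u_J/a_J\le u_j/a_j$. The formulas for $u_J$ and $a_J$, with $j$ in place of $J$, give $u_j\ge r_j\sum_{i<j}d_i$ and $a_j\le b_j\sum_{i<j}d_i$. So Lemma \ref{lem:cheeger} yields $g_j\le D(j)r_j/b_j\le D(j)u_j/a_j$.
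\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:counts}]
Given $m_0,\ldots,m_j$, the count $m_{j+1}$ is binomial with parameters $m_j$ and $u_{j+1}/u_j$. Thus $m_j/(Ku_j)$, $0\le j<J$, is a martingale. By Doob's inequality for its exponentials, the Chernoff bounds for its last term also hold for its maximum and minimum. So the probability that it ever falls to $y=1/4$, or ever rises to $y=2$, is in each case at most
\[
\exp\big(-Ku_{J-1}(y\log y-y+1)\big).
\]
For both values, $y\log y-y+1>1/3$. Since $Ku_{J-1}>3L$, each probability is at most $e^{-L}$. Finally, $m_J$ is binomial with mean at most $3L$, so the Chernoff bound gives $\Prob(m_J>6L)\le e^{-L}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dkw}]
We use the classical device of Poissonization. Let $W_k'=W_k\wedge J$ and $v=K\E[(W_1')^2]$. Let $U_k$ be the value of $\theta$ at a uniformly chosen time among the first $W'_k$ times of tour $k$. Define
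\[
Z=n_J\sup_x|\hat F_J(x)-F_J(x)|,\qquad
Z_r=\sup_x\Big|\sum_{k=1}^rW_k'\big(\1\{U_k\le x\}-F_J(x)\big)\Big|.
\]
The summands are iid and centered, so $(Z_r)$ is a submartingale. Also, $Z$ is at most the conditional mean of $Z_K$ given the tours. Let $\kappa$ be an independent Poisson variable with mean $K$. Since $\Prob(\kappa\ge K)\ge1/2$, Jensen's inequality gives
\begin{equation}\label{eq:poisson}
\E(Z-y)_+\le\E(Z_K-y)_+\le2\,\E(Z_\kappa-y)_+\qquad\text{for all real }y.
\end{equation}

The sum that defines $Z_\kappa$ equals $(1-F_J(x))\Gamma(x)-F_J(x)\Gamma'(x)$, where
\[
\Gamma(x)=\sum_{k\le\kappa}W_k'\1\{U_k\le x\}-Ka_JF_J(x),\qquad
\Gamma'(x)=\sum_{k\le\kappa}W_k'\1\{U_k>x\}-Ka_J(1-F_J(x)).
\]
So $Z_\kappa\le\max\{\sup|\Gamma|,\sup|\Gamma'|\}$. The process $\Gamma$ has centered independent increments as $x$ increases, and $\Gamma'$ has them as $x$ decreases. Both end at $\sum_{k\le\kappa}W'_k-Ka_J$. For $0<\eta<3/J$, the log moment generating function of this variable at $\pm\eta$ is
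\[
K\,\E\big(e^{\pm\eta W_1'}-1\mp\eta W_1'\big)\le\zeta(\eta):=\frac{v\eta^2}{2(1-\eta J/3)}.
\]
Doob's inequality now gives $\Prob(Z_\kappa>y)\le4e^{\zeta(\eta)-\eta y}$. Integrating and using \eqref{eq:poisson},
\[
\Prob(Z>y)\le\eta\,\E(Z-y+1/\eta)_+\le8e^{1+\zeta(\eta)-\eta y}.
\]
Optimize over $\eta$ as in Bernstein's inequality. Then $Z\le\sqrt{2Lv}+LJ/3$, except with probability $8e\cdot e^{-L}$.

It remains to replace $v$ by $V$, which we do in the manner of \cite{MP09}. The variables $(W_k')^2$ are nonnegative and $K\E[(W'_1)^4]\le J^2v$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ therefore gives
\[
\Prob\Big(\sum_{k\le K}(W_k')^2\le v-J\sqrt{2Lv}\Big)\le e^{-L}.
\]
Outside this event, $v\le V+J\sqrt{2Lv}$, and so $\sqrt v\le\sqrt V+J\sqrt{2L}$. Substituting proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:corridor}]
For (i), give every edge weight $w$. Give the states $0$ and $\ell$ weights $1$ and $H$, and give every other state weight $4w$. Each off-diagonal transition probability of $G$ is the edge weight divided by the weight of the starting state. So $\varpi$ is proportional to the state weights. Since $4w(\ell-1)\le H$, the nonzero states have total weight at most $2H=w/\Phi$. This gives the bounds on $\varpi$. The conductance ratio is symmetric in $A$ and $A^c$, so we may assume $0\notin A$. Then $A$ has a boundary edge of weight $w$ and has total weight at most $w/\Phi$. Hence $\Phi(G)\ge\Phi$.

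For (ii), the function $\chi$ is $G$-harmonic at $1,\ldots,\ell-1$, and $G\chi(0)=1-w/\ell$. So $G^\circ$ is a Markov kernel. The path identity follows by telescoping, because $\chi(0)=1$. The kernel $G^\circ$ has edge weights $w\chi(i-1)\chi(i)$, weight $1-w/\ell$ at $0$, and weight $4w\chi(i)^2$ at $i\ge1$. If $0\notin A$ and $i=\min A$, then $A$ has a boundary edge of weight at least $w\chi(i)^2$ and has total weight at most $4\ell w\chi(i)^2$. Hence $\Phi(G^\circ)\ge1/(4\ell)$.

For (iii), we have $G^\circ(0,1)=w(1-1/\ell)/(1-w/\ell)\le w$. Started from $1$ and stopped at $0$, the $G^\circ$-chain is a lazy simple random walk conditioned to hit $0$ before $\ell$. This event has probability $1-1/\ell\ge1/2$. The unconditioned walk hits $\{0,\ell\}$ in mean time $2(\ell-1)$, so $\sum_tq_t\le2\ell$. By reflection, the unconditioned walk on the integers avoids $0$ for $t$ steps with probability
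\[
4^{-t}\binom{2t+1}{t+1}=2\cdot4^{-(t+1)}\binom{2t+2}{t+1}\le\sqrt{\frac2{t+1}}.
\]
Conditioning at most doubles this probability.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
Let $S_t=\beta+(1-\beta)u_t$, so that $S_0=1$ and $S_{t-1}-S_t=(1-\beta)p_t$. We choose the $\sigma_t$ inductively so that $\Prob(\tau>t)=S_t$.

Suppose this has been done up to time $t-1$. The rule never stops away from $0$. Decomposing at the last visit to $0$ and using Lemma \ref{lem:corridor}(iii), we find
\[
\Prob(\tau\ge t,\ Y_t\ne0)\le w\sum_{i<t}S_i\,q_{t-1-i}\le2\ell w\beta+3w\sum_{i<t}\frac{u_i}{\sqrt{t-i}}.
\]
The sequence $u_i$ is nonincreasing in $i$, while $(t-i)^{-1/2}$ is increasing. By Chebyshev's sum inequality,
\[
\sum_{i<t}\frac{u_i}{\sqrt{t-i}}\le\frac{a_t}{t}\sum_{l=1}^t\frac1{\sqrt l}\le\frac{2a_t}{\sqrt t}.
\]
The definition of $\rho$ gives $\rho\,a_t/\sqrt t\le u_t+L/K=u_t+20\beta$. Our assumptions on $w$, together with $\beta\le1/20$, now imply
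\[
\Prob(\tau\ge t,\ Y_t\ne0)\le\frac\beta2+\frac{u_t+20\beta}{40}\le S_t.
\]
Consequently $\Prob(\tau\ge t,\ Y_t=0)\ge S_{t-1}-S_t$. So some $\sigma_t\in[0,1]$ makes $\Prob(\tau=t)$ equal to $S_{t-1}-S_t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Fix the assignment. Since $X_t$ determines $Y_t$, the process $(X_t)$ is Markov. It is reversible, and its unique stationary distribution spreads mass $\varpi(i)$ uniformly over $C_i$. In particular, $F(1)=1-\varpi(\ell)$.

Given a set $A$, let $\alpha_i$ be the fraction of $C_i$ that lies in $A$. The conductance bound for $A$ reads
\[
\sum_{i,j}\varpi(i)G(i,j)\alpha_i(1-\alpha_j)\ge\Phi\sum_{i,j}\varpi(i)\varpi(j)\alpha_i(1-\alpha_j).
\]
For the terms with $i\ne j$, apply $\Phi(G)\ge\Phi$ to a random set that contains each $i$ independently with probability $\alpha_i$, and take expectations. For the terms with $i=j$, use $G(i,i)\ge1/2\ge\Phi$.

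For the second claim, generate the assignment from a uniformly random bijection between $\{0,\ldots,\ell-1\}\times\{1,\ldots,N\}$ and the intervals. Draw $X_t$ from the interval matched with $(Y_t,I_t)$, where the $I_t$ are iid uniform on $\{1,\ldots,N\}$. The $I_t$ are distinct except with probability $n^2/(2N)$. When they are distinct, the chosen intervals form a uniform sample without replacement. Such a sample is within total variation distance $n^2/(2\ell N)$ of a sample with replacement.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
The ratio $\E[(T\wedge y)^2]/(\E[T\wedge y])^2$ is nondecreasing in $y>0$. Indeed, for almost every $y$ its logarithmic derivative is
\[
2\,\Prob(T>y)\left(\frac{y}{\E[(T\wedge y)^2]}-\frac1{\E[T\wedge y]}\right)\ge0.
\]
So the ratio is at most $\E(T^2)/(\E T)^2\le K/100$. Let $j$ attain the minimum that defines $\rho$. By Chebyshev's inequality, each of the events $n_j<Ka_j/2$ and $n<K\E(T)/2$ has probability at most $1/25$. By Markov's inequality, $m_j>20Ku_j$ has probability at most $1/20$. These three probabilities sum to less than $1/6$. Outside the three events, $\hat\rho\le(m_j+L)\sqrt j/n_j\le40\rho$.
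\end{proof}

\end{document}
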